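# The Least Order of an Observer for Partially Hyperbolic Flows with Neutral Centre

Claude

*Autonomous unpublished manuscript*

## Summary

Borisevich's answer to Jouan's Problem 7.3 uses four observer states to follow a rotation of the circle. We ask how many states a flow really requires under the same definition of observer. That definition demands convergence from all initial conditions and allows no direct feedthrough of the output, but it imposes neither stability nor boundedness.

We answer the question for smooth flows without equilibria on compact connected manifolds whose tangent bundle splits invariantly into a contracted part, a neutral part of dimension $c$, and an expanded part of dimension $u$. If the derivatives of the output separate points, the least order is exactly
$$u+\min(c,2).$$
Thus a linear flow on a torus of any dimension at least two needs two states, and an Anosov flow needs $u+1$. The lower bound comes from Baire category and degree theory. The observers attaining it are smooth systems on Euclidean space with unbounded trajectories, and we make no claim about their robustness.

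## 1. Introduction

In [Bor26, Ch. 4] a rotation of the circle is observed by a two-dimensional filter followed by a two-dimensional angle tracker. The tracker converges from every initial condition without being stable, which Jouan's definition [Jou04] allows. The design is explained there by topology: the observer's state space carries a copy of the circle, and the estimate inverts that copy.

The definition does not ask for such a copy. The scalar system
$$\dot z=1+|h(z)-y|^2,\qquad \hat x=z \bmod 2\pi \tag{1}$$
observes the same plant (Proposition 7). If an observer need not contain the state manifold, there is no evident reason for its order to be at least the dimension of that manifold. Something else must determine the order.

For the flows considered here, the order is determined by the way nearby orbits separate. Stable directions cost no states, since errors along them die out. Each unstable direction costs one. The flow direction costs one, a clock. All remaining neutral directions together cost one more, because they can be searched along a space-filling curve. We prove that none of these costs can be avoided.

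## 2. Problem formulation

Let $X$ be a compact connected Riemannian manifold of dimension $n\ge1$, without boundary and with distance $d$. Consider the $C^\infty$ system
$$\dot x=f(x),\qquad y=h(x)\in\mathbb R^p,$$
with flow $\phi_t$. Put $\Phi_j=(h,L_fh,\dots,L_f^{j-1}h)$.

As in [Jou04, Bor26], an *observer of order $N$* is a system
$$\dot z=F(z,y),\qquad \hat x=\theta(z)$$
on a nonempty open set $V\subseteq\mathbb R^N$, with $\theta:V\to X$ continuous. We take $F$ locally Lipschitz. For every $x(0)\in X$ and $z(0)\in V$, the solution must exist in $V$ for all $t\ge0$ and satisfy $d(x(t),\hat x(t))\to0$. The observer is *smooth* if $F$ and $\theta$ are $C^\infty$.

**Question.** What is the least order $\nu(f,h)$ of an observer?

We use two hypotheses.

**(O)** The components of $L_f^jh$, $j\ge0$, separate the points of $X$.

**(S)** The field $f$ has no zeros. There are a continuous $D\phi_t$-invariant splitting $TX=E^s\oplus E^c\oplus E^u$ and constants $C\ge1$, $\lambda>0$ such that, for $t\ge0$,
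$$\|D\phi_t|E^s\|\le Ce^{-\lambda t},\qquad \|D\phi_{\pm t}|E^c\|\le C,\qquad \|D\phi_{-t}|E^u\|\le Ce^{-\lambda t}.$$

Write $u=\dim E^u$ and $c=\dim E^c$. The bundles $E^s$ and $E^u$ may be zero. Hypothesis (O) holds whenever $h$ is injective, and for every observable analytic system. It involves no rank condition.

## 3. Literature

The standard general designs recover the state by inverting an injective map from $X$ to the observer's state space, so their order is at least $n$. This is true of high-gain observers [GK01] and of Kazantzis–Kravaris/Luenberger observers, which use $n+1$ complex or $2n+1$ real states per output [AP06, BABS23]. It remains true of the recent contracting designs of [ABBPW26]. For minimal order in the linear theory of functional observers, see [Fer26]. Instability is known to govern a different resource, the bit rate needed for estimation [Sav06, LM18]. We know of no earlier result expressing the least order of a nonlinear observer through unstable and neutral dimensions.

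Several ingredients below are borrowed.

- The averaging in Lemma 3 is Lie bracket averaging [KJ87]. The measured output is placed in the phase, as in extremum seeking [SK14], but here it is multiplied by the frequency.
- Estimating a constant reference point in place of the moving state is the principle of [OBPA15].
- Searching along a curve that fills a parameter set comes from adaptive stabilization [Mår85].
- Our clock is corrected in one direction only, like the tracker of [Bor26]. Its cross-sections are made disjoint as in [BW72].
- Borsuk's theorem is a classical source of lower bounds for continuous encodings [DHM89].

## 4. Main result

**Theorem 1.** *Assume (O) and (S). Then*
$$\nu(f,h)=u+\min(c,2),$$
*and the minimum is attained by a smooth observer with $V=\mathbb R^{\nu}$. The lower bound holds without (O).*

Two parts of the proof apply to flows that need not satisfy (S).

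**Theorem 2.**

*(a) Let $\mu$ be an ergodic invariant probability measure, not concentrated at an equilibrium, with $u(\mu)$ positive Lyapunov exponents counted with multiplicity. Suppose that its support contains the local unstable manifold of almost every point, as it does if $\operatorname{supp}\mu=X$. Then every observer has order at least $u(\mu)+1$.*

*(b) Assume (O). Suppose that $X$ has a continuous foliation of codimension $l$ with $C^1$ leaves, and that the maps $D\phi_t$, $t\ge0$, are uniformly bounded on unit vectors tangent to the leaves. Then there is a smooth observer on $\mathbb R^{l+2}$.*

For any output satisfying (O), Theorem 1 gives the following values.

| Flow | $\dim X$ | $u$ | $c$ | Least order |
|---|---|---|---|---|
| Rotation of the circle | $1$ | $0$ | $1$ | $1$ |
| Nonzero linear flow on $\mathbb T^n$, $n\ge2$ | $n$ | $0$ | $n$ | $2$ |
| Anosov flow with one unstable direction | $n$ | $1$ | $1$ | $2$ |
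| The same flow with time reversed | $n$ | $n-2$ | $1$ | $n-1$ |
| Geodesic flow of a closed negatively curved $k$-manifold | $2k-1$ | $k-1$ | $1$ | $k$ |
| Product of three Anosov flows on 3-manifolds | $9$ | $3$ | $3$ | $5$ |

In the last row, separate observers for the three factors would need six states.

### The flow

We use four facts about flows satisfying (S).

**(F1)** The field $f$ lies in $E^c$, so $c\ge1$. Indeed, its stable and unstable components are bounded invariant fields, hence zero. Moreover $E^s=0$ if and only if $E^u=0$. Otherwise the Jacobian of $\phi_t$ or of $\phi_{-t}$ would tend to zero uniformly, which is impossible on a compact manifold.

**(F2)** There are $\phi_1$-invariant continuous foliations $W^{cs}$ and $W^c$, with $C^1$ leaves, tangent to $E^s\oplus E^c$ and $E^c$. For $u=0$ the only leaf is $X$. For $u\ge1$ this is the dynamical coherence of partially hyperbolic diffeomorphisms with neutral centre, applied to $\phi_1$ ([HHU07, Thm. 7.5], stated in this form in [BZ19, Thm. 2.1]).

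**(F3)** The local unstable manifold of $q$ is parametrized by a continuous map $w_q$, defined on a ball of fixed radius in $E^u_q$, with
$$w_q(v)=\exp_q\bigl(v+o(|v|)\bigr),\qquad d\bigl(\phi_{-t}w_q(v),\phi_{-t}q\bigr)\le C_0e^{-\lambda_0t}\quad(t\ge0).$$
Here $\lambda_0>0$, and the estimates are uniform in $q\in X$ [HPS77]. In the setting of Theorem 2(a) the same holds, uniformly for $q$ in a compact set $\Lambda$ of positive measure on which the unstable Oseledets space $E^u_q$ is continuous [BP07].

**(F4)** If $c=1$ and $u\ge1$, the flow is Anosov and has local product structure [FH19]. Let $T_q$ be the union of the small closed strong stable discs through the points of a small closed strong unstable disc at $q$. Then $T_q$ is compact and projects continuously onto the unstable disc along the stable discs. For small $s_q>0$, the map $(s,x)\mapsto\phi_sx$ embeds $[-s_q,s_q]\times T_q$ as a neighbourhood of $q$.

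Section 5 proves the upper bounds and Section 6 the lower bounds.

## 5. The observers

Except on the circle, our observers consist of a clock $\tau\in\mathbb R$ and a register $m\in\mathbb R^M$:
$$\dot\tau=\frac1{b(\tau,m)},\qquad \dot m=\frac{G(\tau,m,y)}{b(\tau,m)},\qquad \theta(\tau,m)=\phi_\tau\bigl(\Gamma(m)\bigr). \tag{2}$$
Here $b:\mathbb R^{1+M}\to[1,2]$ and $G$ are smooth, and $\Gamma:\mathbb R^M\to X$ is continuous. Since $\tau\to\infty$, we may replace $\theta$ at the end by a smooth map within distance $e^{-\tau}$ of it, by Whitney approximation. So continuity of $\Gamma$ is enough.

We use $\tau$ as the independent variable and write a prime for $d/d\tau$. The equations become
$$m'=G(\tau,m,h(x)),\qquad x'=b(\tau,m)f(x). \tag{3}$$

The map $\Gamma$ will be prescribed on a row of cubes $[0,1]^M+2je_1$, $1\le j\le J$. Such a map always extends to $\mathbb R^M$. The faces of the cubes are contractible and $X$ is connected, so consecutive faces can be joined by homotopies. One then retracts $\mathbb R^M$ onto the resulting box.

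### 5.1 Tracking a function of the state

The first step lets the register use output derivatives without storing them.

Fix $b$ and an integer $k$. Let $\mathcal G_j$ be the set of fields $G(\tau,m,\Phi_j(x))$, where $G$ is smooth and vanishes for $(\tau,m)$ outside a compact subset of $(k,k+1)\times\mathbb R^M$. Each such field defines a system (3), with that field on the right of the first equation.

**Lemma 3 (Removing a derivative).** *Let $j\ge1$, $H\in\mathcal G_{j+1}$ and $R,\delta>0$. There is a field in $\mathcal G_j$ whose solutions $(m,x)$ stay within $\delta$ of those of $H$ on $[k,k+1]$, for all common initial values with $|m(k)|\le R$ and $x(k)\in X$.*

*Proof.* Write $x(\tau)=\phi_{s(\tau)}x(k)$, so that $s'=b$. We apply Gronwall's inequality to the pair $(m,s)$, uniformly in $x(k)$.

*Reduction to simple fractions.* Put $a=\Phi_j(x)$ and $v=b\,L_f\Phi_j(x)$. Both are bounded, $a'=v$, and $H$ is a smooth function of $(\tau,m,a,v)$. Approximate it uniformly by a polynomial times a cutoff in $(\tau,m)$.

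Every monomial in $v$ is a constant multiple of a $\xi$-derivative of $(1+\langle\xi,v\rangle)^{-1}$ at $\xi=0$. Replacing derivatives by finite differences shows that $H$ is a uniform limit of finite sums of terms
$$\frac{A(\tau,m,a)}{\kappa}\,e_i,\qquad \kappa=1+\langle\xi,v\rangle\ge\tfrac12.$$
Here $\xi$ is a small constant vector, and $A$ is smooth with the support property required in $\mathcal G_j$. By Gronwall's inequality we may assume that $H$ is such a sum.

We replace its terms one at a time. It therefore suffices to treat $H=H_0+Ae_i/\kappa$, where $H_0$ is a smooth function of $(\tau,m,x)$ with compact support, and to replace the last term by an element of $\mathcal G_j$.

*Averaging.* Let $\alpha(\tau,m)$ be a cutoff, compactly supported in $(k,k+1)\times\mathbb R^M$ and equal to $1$ wherever $A\ne0$. Put $\beta=2\alpha\int_0^{m_i}A\,dm_i$. With $\partial=\partial/\partial m_i$ we have $\alpha\,\partial\beta-\beta\,\partial\alpha=2A$. Define
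$$\psi=\omega\bigl(\tau+\langle\xi,a\rangle\bigr),\qquad H_\omega=H_0+\sqrt\omega\,(\alpha\cos\psi+\beta\sin\psi)\,e_i .$$
The new term belongs to $\mathcal G_j$. The solutions of $H_\omega$ under consideration remain in a compact set independent of $\omega$, and along them $\psi'=\omega\kappa$.

Put $P=\alpha/\kappa$ and $Q=\beta/\kappa$. Every fixed smooth function $W(\tau,m,x)$ satisfies
$$W'=\sqrt\omega\,\kappa\,(P\cos\psi+Q\sin\psi)\,\partial W+O(1). \tag{4}$$
Hence $\tilde m=m-\omega^{-1/2}(P\sin\psi-Q\cos\psi)e_i$ satisfies
$$\tilde m'=H_0+\kappa\,(P\cos\psi+Q\sin\psi)(\partial Q\cos\psi-\partial P\sin\psi)\,e_i+O(\omega^{-1/2}).$$
The mean over $\psi$ of the coefficient of $e_i$ is
$$\frac\kappa2(P\,\partial Q-Q\,\partial P)=\frac{\alpha\,\partial\beta-\beta\,\partial\alpha}{2\kappa}=\frac A\kappa .$$
The rest has the form $W_1\cos2\psi+W_2\sin2\psi$. Its integral is $O(\omega^{-1/2})$ by integration by parts, because $\psi'=\omega\kappa$ and (4) applies to $W_1/\kappa$ and $W_2/\kappa$. Therefore
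$$m(\tau)=m(k)+\int_k^\tau H+O(\omega^{-1/2})$$
uniformly. Gronwall's inequality gives the claim for large $\omega$. ∎

**Proposition 4 (Tracking).** *Assume (O) and fix $b$. Let $g:[1,\infty)\times X\to\mathbb R^M$ be continuous, and let $\eta_1,\eta_2,\dots$ be positive. There is a smooth $G$ such that every solution of (2) exists for all $t\ge0$ and satisfies, for all sufficiently large $k$,*
$$|m(\tau)-g(\tau,x(\tau))|\le\eta_k\qquad(k\le\tau\le k+1).$$

*Proof.* We may assume that $\eta_k$ decreases. Write $e=|m-g(\tau,x)|$. We construct $G_k\in\mathcal G_1$ on the successive intervals $[k,k+1]$, $k\ge1$.

Choose $R_k\ge k$ so that $G_1,\dots,G_{k-1}$ vanish for $|m|\ge R_k$, and put $\delta=\eta_{k+1}/10$. We arrange that $|m(k)|\le R_k$ implies
$$e(\tau)\le e(k)+5\delta\ \text{ on }[k,k+1],\qquad e(k+1)\le5\delta. \tag{5}$$

By (O) and the Stone–Weierstrass theorem, for some $j$ there is a polynomial map $\tilde g$ of $(\tau,\Phi_j(x))$ within $\delta$ of $g$ on $[k,k+1]\times X$. Since $b\le2$, there is a bound $|\tilde g'|\le D$ along all solutions, whatever the field in the $m$-equation.

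Take $0<\ell\le1/4$ with $2D\ell\le\delta$. Take a smooth $\chi\ge0$, compactly supported in $(k,k+1)$ and equal to $1$ on $[k+\ell,k+1-\ell]$. For the field $-K\chi(\tau)(m-\tilde g)$, variation of constants gives
$$|m-\tilde g|(\tau)\le \exp\Bigl(-K\int_k^\tau\chi\Bigr)\,|m-\tilde g|(k)+D\,(2\ell+1/K).$$
For large $K$ this yields (5) with $4\delta$ in place of $5\delta$. The solutions concerned are bounded, so a cutoff in $m$ puts the field in $\mathcal G_j$ without changing them. Applying Lemma 3 $j-1$ times and using the uniform continuity of $g$, we obtain $G_k$ satisfying (5).

Let $G=\sum_kG_k$. On each bounded $\tau$-interval it vanishes for large $|m|$, so solutions exist for all positive time. By the choice of $R_k$, each solution has $|m(k)|\le R_k$ for all large $k$. Then (5) on $[k-1,k]$ gives $e(k)\le\eta_k/2$, and (5) on $[k,k+1]$ gives $e\le\eta_k$ there. ∎

### 5.2 One coordinate for all non-expanding directions

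*Proof of Theorem 2(b).* Cover $X$ by compact foliation boxes
$$K_j=\Psi_j\bigl([0,1]^{n-l}\times[0,1]^l\bigr),\qquad 1\le j\le J,$$
with plaques $\Psi_j([0,1]^{n-l}\times\{a\})$. Let $\gamma:[0,1]\to[0,1]^{n-l}$ be a continuous surjection. Take $M=l+1$ and prescribe
$$\Gamma(2j+s,a)=\Psi_j(\gamma(s),a)\qquad(s\in[0,1],\ a\in[0,1]^l).$$

For $v\in[0,1]^{n-l}$ put
$$\sigma(\tau,v)=\min_{0\le s\le1}\bigl(s+\tau\,|\gamma(s)-v|\bigr).$$
This function is continuous and lies between $0$ and $s_*=\min\gamma^{-1}(v)$. It tends to $s_*$ as $\tau\to\infty$, because $|\gamma-v|$ is bounded away from zero on compact subsets of $[0,s_*)$.

Define $g_j(\tau,\Psi_j(v,a))=(2j+\sigma(\tau,v),a)$, and extend $g_j$ continuously to $[1,\infty)\times X$ by Tietze's theorem. For $r\in K_j$, the point $\Gamma(g_j(\tau,r))$ tends to $r$ within its plaque.

To choose between the boxes continuously, set
$$\chi_j=\min\bigl(1,\tau\,d(r,K_j)\bigr),\qquad \hat g(\tau,r)=\sum_j\chi_1\cdots\chi_{j-1}(1-\chi_j)\,g_j(\tau,r).$$
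For fixed $r$ and large $\tau$, this equals $g_j(\tau,r)$ for the first $j$ with $r\in K_j$. The forward flow multiplies lengths of paths in leaves by a bounded factor. Hence
$$d\bigl(\phi_\tau\Gamma(\hat g(\tau,r)),\phi_\tau r\bigr)\to0\qquad\text{for every }r\in X. \tag{6}$$

Take $b\equiv1$, so that $r=\phi_{-\tau}x$ is constant along each solution. By compactness there are $\eta_k>0$ such that $|m-\hat g(\tau,r)|\le\eta_k$ implies
$$d\bigl(\phi_\tau\Gamma(m),\phi_\tau\Gamma(\hat g(\tau,r))\bigr)\le1/k\qquad(k\le\tau\le k+1,\ r\in X).$$
Apply Proposition 4 to $g(\tau,x)=\hat g(\tau,\phi_{-\tau}x)$. By (6), the resulting system (2) is an observer, of order $l+2$. ∎

Under (S) the foliation $W^{cs}$ satisfies the hypothesis with $l=u$. Thus $\nu\le u+2$.

### 5.3 Anosov flows

When $c=1$ we can dispense with the search coordinate. The stable coordinates need not be found, and the position along the orbit is found by adjusting the clock.

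**Lemma 5.** *Assume (S) with $c=1$ and $u\ge1$. There are a compact set $\Sigma$ meeting every forward orbit, a number $s_0>0$, and continuous maps $\pi:X\to\mathbb R^u$ and $\Gamma:\mathbb R^u\to X$ such that, for $q\in\Sigma$,*
$$\pi(\phi_sq)=\pi(q)\quad(|s|\le s_0),\qquad \lim_{t\to\infty}d\bigl(\phi_t\Gamma(\pi(q)),\phi_tq\bigr)=0.$$

*Proof.* By compactness, the union of finitely many of the sets $T_q$ in (F4) meets every forward orbit. We replace them, one after another, by disjoint forward translates of compact subsets.

Let $\Sigma'$ be the union of the pieces already obtained, and let $T_q$ be the next set. Each orbit meets $\Sigma'$ at a discrete set of times. So each point of $T_q$ has a compact neighbourhood $T'$ in $T_q$ and a time $s\in(0,s_q)$ with $\phi_sT'\cap\Sigma'=\emptyset$. Choose finitely many such $T'$ covering $T_q$, and perturb their times to make them distinct. By (F4) the pieces $\phi_sT'$ are then disjoint.

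This produces a disjoint union $\Sigma=\Sigma_1\cup\dots\cup\Sigma_J$ that still meets every forward orbit. The projections in (F4) give continuous maps $\pi_j:\Sigma_j\to[0,1]^u$ and $\Gamma_j:[0,1]^u\to X$ with $\Gamma_j(\pi_j(q))$ on the strong stable manifold of $q$.

For small $s_0$ the flow embeds $[-s_0,s_0]\times\Sigma$ in $X$. Put $\pi(\phi_sq)=\pi_j(q)+2je_1$ for $q\in\Sigma_j$ and $|s|\le s_0$, and $\Gamma(m+2je_1)=\Gamma_j(m)$ for $m\in[0,1]^u$. Extend both maps continuously. ∎

**Proposition 6.** *Assume (O) and (S) with $c=1$ and $u\ge1$. There is a smooth observer on $\mathbb R^{u+1}$.*

*Proof.* We use (2) with $M=u$ and the map $\Gamma$ of Lemma 5. By (3), the reference point $r=\phi_{-\tau}x$ satisfies $r'=(b-1)f(r)$. Thus
$$r(\tau)=\phi_{\sigma(\tau)}(r_0),\qquad \sigma'=b-1\in[0,1].$$
We want $r$ to slide along its orbit and come to rest on $\Sigma$, while $m$ stays close to $\pi(r)$. The rate $b$ can depend only on $(\tau,m)$. We therefore let $b>1$ only on thin stripes, and make $m$ follow a stripe when $r$ is to move.

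*Construction.* Write $\pi^1$ for the first component of $\pi$, and $\|v\|$ for the distance from $v\in\mathbb R$ to $\mathbb Z$. Let $\operatorname{tri}$ be the triangle wave of period $1$ with $|\operatorname{tri}|\le1/4$ and $\operatorname{tri}(v)=v$ for $|v|\le1/4$. Put $f_*=\max|f|$ and $\epsilon_k=2^{-k-3}$. For each $k\ge1$ choose:

- $\delta_k>0$ such that $|m-\pi(r)|\le\delta_k$ implies $d(\phi_\tau\Gamma(m),\phi_\tau\Gamma(\pi(r)))\le1/k$, for all $r\in X$ and $\tau\in[k,k+1]$;
- a positive multiple $K_k$ of $4$ such that $\pi^1/\delta_k$ varies by at most $\epsilon_k$ on every orbit segment of duration $1/K_k$;
- a smooth $\beta_k:\mathbb R\to[0,1]$, equal to $1$ where $\|v\|\le\epsilon_k$ and to $0$ where $\|v\|\ge2\epsilon_k$;
- a smooth $\chi_k:\mathbb R\to[0,1]$, compactly supported in $(k,k+1)$ and equal to $1$ on the middle half of that interval;
- a continuous $\zeta_k:X\to[0,1]$, equal to $0$ where $d(r,\Sigma)\le2f_*/k$ and to $1$ where $d(r,\Sigma)\ge3f_*/k$.

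Set $b=1$ for $\tau\le1$. For $k\le\tau\le k+1$, with $r=\phi_{-\tau}x$ and $v=\pi^1(r)/\delta_k-K_k\tau$, set
$$b(\tau,m)=1+\frac{\chi_k(\tau)}k\,\beta_k\Bigl(\frac{m_1}{\delta_k}-K_k\tau\Bigr),$$
$$g(\tau,x)=\pi(r)-\delta_k\,\chi_k(\tau)\,\zeta_k(r)\operatorname{tri}(v)\,e_1 .$$
Then $b$ is smooth and $g$ is continuous. Take $G$ from Proposition 4 with $\eta_k=\epsilon_k\delta_k$, and fix a solution. For all large $k$ we have, on $[k,k+1]$,
$$|m-\pi(r)|\le\delta_k,\qquad \Bigl|\frac{m_1}{\delta_k}-K_k\tau-\bigl(v-\chi_k\zeta_k\operatorname{tri}(v)\bigr)\Bigr|\le\epsilon_k. \tag{7}$$

*The drift in one interval.* Put $\Delta_k=\sigma(k+1)-\sigma(k)$, so that $0\le\Delta_k\le1/k$. Divide $[k,k+1]$ into $K_k$ equal parts. On each part, $v$ is within $\epsilon_k$ of an affine function that runs through exactly one period.

Suppose that $\zeta_k(r)=0$ throughout $[k,k+1]$. By (7), $b>1$ requires $\|v\|\le3\epsilon_k$. This happens for a fraction at most $8\epsilon_k$ of the time, so
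$$\Delta_k\le2^{-k}. \tag{8}$$

Suppose instead that $\zeta_k(r)=1$ throughout. When $\|v\|\le1/4$, the number $v-\operatorname{tri}(v)$ is an integer. On the middle half, (7) then gives $b=1+1/k$. This happens for a fraction at least $1/2-2\epsilon_k\ge1/4$ of the middle half, so
$$\Delta_k\ge\frac1{8k}. \tag{9}$$

*The reference point stops.* Fix $k_0$ such that (7) holds for all $k\ge k_0$. Choose $\sigma_1\ge\sigma(k_0)+1$ with $\phi_{\sigma_1}r_0\in\Sigma$. We claim that
$$\sigma(k)\le\sigma_1-2^{1-k}\qquad(k\ge k_0).$$
This holds for $k_0$. Assume it for $k$. If $\sigma_1-\sigma(k)\ge2/k$, then $\sigma_1-\sigma(k+1)\ge1/k\ge2^{-k}$. Otherwise $|\sigma-\sigma_1|\le2/k$ throughout $[k,k+1]$. In that case $\zeta_k(r)=0$ there, and (8) completes the induction.

Hence $\sigma$ increases to a finite limit $\sigma_\infty$, and $r$ converges to $q=\phi_{\sigma_\infty}r_0$. If $q\notin\Sigma$, then (9) holds for all large $k$, contradicting the boundedness of $\sigma$. So $q\in\Sigma$.

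*Conclusion.* For large $\tau$, Lemma 5 gives $\pi(r(\tau))=\pi(q)$. By (7) and the choice of $\delta_k$, on $[k,k+1]$,
$$d(\hat x,x)\le\frac1k+d\bigl(\phi_\tau\Gamma(\pi(q)),\phi_\tau q\bigr)+f_*\bigl(\sigma_\infty-\sigma(\tau)\bigr).$$
All three terms tend to zero. ∎

### 5.4 The circle

**Proposition 7.** *Assume (O) and (S) with $c=1$ and $u=0$. There is a smooth observer on $\mathbb R$.*

*Proof.* By (F1), $X$ is a circle, which we write as $\mathbb R/L\mathbb Z$ with $f=\partial_x$. Use (1), with $\hat x=z\bmod L$. The lifted error $e=z-x$ satisfies $\dot e=|h(x+e)-h(x)|^2$. It is nondecreasing and cannot cross the equilibria $L\mathbb Z$, so it has a finite limit $e_\infty$. Its increment over one period tends to zero, whence
$$\int_0^L|h(s+e_\infty)-h(s)|^2\,ds=0 .$$
By (O), $e_\infty\in L\mathbb Z$. ∎

This completes the upper bound in Theorem 1.

## 6. The obstruction

Fix an observer of order $N$ and an initial state $z_0\in V$. Let $Z(t,x)$ be the observer's state at time $t$ when the plant starts at $x$. The map $Z$ is continuous. For each $\varepsilon>0$, the closed sets
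$$A(\varepsilon,T)=\bigl\{x:\ d(\theta Z(t,x),\phi_tx)\le\varepsilon\text{ for all }t\ge T\bigr\},\qquad T\in\mathbb N,$$
cover $X$. Baire's theorem will give a small open set on which the accuracy is uniform. The flow then stretches that set to a fixed size.

**Lemma 8.** *Let $B$ be a closed ball about $0$ in $\mathbb R^k$, $k\ge1$. Let $\iota:B\to X$ satisfy $d(\iota(\xi),\iota(-s\xi))>2\varepsilon$ for all $\xi\in\partial B$ and $s\in[0,1]$. Let $S:B\to V$ be continuous, with $d(\theta S(\xi),\iota(\xi))\le\varepsilon$ on $B$. Then $N\ge k$. If $N=k$, then $S(B)$ contains the component of $S(0)$ in $\mathbb R^N\setminus S(\partial B)$.*

*Proof.* Suppose $N\le k$, and regard $\mathbb R^N$ as a subspace of $\mathbb R^k$. By the hypotheses, $S(\xi)-S(-s\xi)\ne0$ for $\xi\in\partial B$ and $s\in[0,1]$. This is a homotopy from $S-S(0)$ to an odd map. By Borsuk's theorem, the Brouwer degree of $S$ at $S(0)$ is odd.

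The degree is constant on the component of $S(0)$ in $\mathbb R^k\setminus S(\partial B)$, so $S(B)$ contains that component. The component is open in $\mathbb R^k$, which forces $N=k$. ∎

### 6.1 The unstable directions and the flow direction

We treat (S) and Theorem 2(a) together. Under (S), put $Y=\Lambda=X$.

In the setting of Theorem 2(a), put $Y=\operatorname{supp}\mu$ and $u=u(\mu)$. By ergodicity $f\ne0$ almost everywhere. By recurrence, $|D\phi_{-t}f(q)|=|f(\phi_{-t}q)|$ does not tend to zero, so $f(q)\notin E^u_q$ for almost every $q$. Shrink the compact set $\Lambda$ of (F3) so that, for all $q\in\Lambda$, we have $f(q)\notin E^u_q$ and $w_q$ takes values in $Y$.

For $q\in\Lambda$, let $H_q=E^u_q\oplus\mathbb Rf(q)$, and define near $0$
$$\iota_q\bigl(v+sf(q)\bigr)=\phi_s\,w_q(v).$$
By (F3) and compactness,
$$\exp_q^{-1}\iota_q(\xi)=\xi+o(|\xi|)\qquad\text{uniformly in }q\in\Lambda. \tag{10}$$
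Fix a small $\rho>0$, and let $B_q$ be the closed ball of radius $\rho$ in $H_q$. We may assume that $|s|\le1$ whenever $v+sf(q)\in B_q$, and by (10) that
$$d\bigl(\iota_q(\xi),\iota_q(-s\xi)\bigr)\ge|\xi|/2\qquad(q\in\Lambda,\ \xi\in B_q,\ 0\le s\le1). \tag{11}$$

Let $\varepsilon<\rho/4$, and let $x$ be an interior point of $A(\varepsilon,T)\cap Y$ relative to $Y$. For large $t$ with $q=\phi_tx\in\Lambda$, define $S:B_q\to V$ by
$$S\bigl(v+sf(q)\bigr)=Z\bigl(t+s,\ \phi_{-t}w_q(v)\bigr). \tag{12}$$
The points $\phi_{-t}w_q(v)$ lie in $Y$, within $C_0e^{-\lambda_0t}$ of $x$. For large $t$ they therefore lie in $A(\varepsilon,T)$, and also $t+s\ge T$. Hence
$$d\bigl(\theta S(\xi),\iota_q(\xi)\bigr)\le\varepsilon\ \text{ on }B_q,\qquad S(0)=Z(t,x). \tag{13}$$

**Proposition 9.** *Under (S), and also in the setting of Theorem 2(a), $N\ge u+1$.*

*Proof.* By Baire's theorem, some $A(\varepsilon,T)\cap Y$ has nonempty interior in $Y$. This interior contains a point $x$ whose orbit visits $\Lambda$ at arbitrarily large times. Under (S) that is trivial. In the other case the interior has positive measure, and the ergodic theorem applies. By (11) and (13), Lemma 8 applies with $k=u+1$. ∎

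This proves Theorem 2(a), and the lower bound in Theorem 1 when $c=1$.

### 6.2 A second neutral direction

If $N=u+1$, the states that describe a single disc $\iota_q(B_q)$ already fill a region of $V$. The next proof shows that this leaves no states for the neighbouring discs.

**Proposition 10.** *Under (S) with $c\ge2$, $N\ge u+2$.*

*Proof.* By Proposition 9 it suffices to exclude $N=u+1$.

*Centre leaves leave the discs.* We claim that there is $a_0>0$ with the following property. For all small $\delta>0$ and all $q\in X$, some $q'\in W^c(q)$ at leaf distance at most $\delta$ from $q$ satisfies
$$d\bigl(q',\iota_q(B_q)\bigr)\ge a_0\delta. \tag{14}$$

Since $c\ge2$, there is a unit vector $e\in E^c_q$ orthogonal to $f(q)$. It does not lie in $H_q$. By compactness its distance from $H_q$ is at least $4a_0$, for a constant $a_0\in(0,1/4]$ independent of $q$ and $e$.

The centre leaves are tangent to the uniformly continuous bundle $E^c$. So there is $q'\in W^c(q)$, at leaf distance at most $\delta$, with $\exp_q^{-1}q'=\delta e/2+o(\delta)$ uniformly in $q$. If $|\xi|\le4\delta$, then (10) gives $d(q',\iota_q(\xi))\ge2a_0\delta-o(\delta)$. If $4\delta\le|\xi|\le\rho$, then (11) with $s=0$ gives $d(q',\iota_q(\xi))\ge\delta$. This proves (14).

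*Two applications of Baire's theorem.* Put $\varepsilon_0=\rho/20$. Some $A(\varepsilon_0,T_0)$ has nonempty interior. Choose $\delta>0$ and a nonempty open set $U$ so that:

- (14) holds and $2C^2\delta<\rho/20$;
- the $2C\delta$-neighbourhood of $U$ lies in $A(\varepsilon_0,T_0)$;
- balls of radius $2C\delta$ in centre leaves lie in compact plaques.

Now take $0<\varepsilon<\min(\varepsilon_0,a_0\delta/3)$. By Baire's theorem in $U$, some $x\in U$ is interior to some $A(\varepsilon,T)$.

Let $L$ be the open ball of radius $2C\delta$ about $x$ in the leaf metric of $W^c(x)$. Let $P\subset L$ be a finite set that is $\varepsilon/C$-dense in that metric. Choose an integer $t\ge T_0$ so large that $P\subseteq A(\varepsilon,t)$ and (13) holds for the map $S$ in (12). Put $q=\phi_tx$.

*The degree argument.* For $x'\in L$ we have $x'\in A(\varepsilon_0,T_0)$, so
$$d\bigl(\theta Z(t,x'),q\bigr)\le\varepsilon_0+2C^2\delta<\rho/10.$$
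For $\xi\in\partial B_q$, (11) and (13) give
$$d(\theta S(\xi),q)\ge\rho/2-\varepsilon>\rho/10.$$
Thus the connected set $Z(t,L)$ contains $S(0)$ and misses $S(\partial B_q)$. If $N=u+1$, Lemma 8 gives $Z(t,L)\subseteq S(B_q)$.

For $x'\in P$, the point $\theta Z(t,x')$ is therefore within $\varepsilon$ of $\iota_q(B_q)$. It is also within $\varepsilon$ of $\phi_tx'$. Since $\phi_t$ multiplies lengths in centre leaves by at most $C$, all of $\phi_t(L)$ lies within $3\varepsilon<a_0\delta$ of $\iota_q(B_q)$.

On the other hand, $\phi_{-t}q'$ lies in $W^c(x)$ at leaf distance at most $C\delta$ from $x$. So $q'\in\phi_t(L)$, which contradicts (14). ∎

Propositions 9 and 10, together with Section 5, prove Theorem 1.

## 7. Discussion

**Contractible state spaces.** Remark 4.2 of [Bor26] describes a non-contractible $V$ as unavoidable on the circle. The argument given there applies when $\theta$ maps an embedded circle homeomorphically onto $X$. The definition does not force this: (1) observes the plant of that chapter with $V=\mathbb R$. The main theorem of that chapter is unaffected.

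**The cost of low order.** Our constructions place no bound on the gains and frequencies, and the clock leaves every compact set. For a transitive flow and a locally Lipschitz $\theta$, the second feature is unavoidable below order $n$. If a dense forward orbit is observed by a trajectory staying in a compact set $K\subset V$, then $\theta(K)=X$, and Hausdorff dimension gives $N\ge n$. The lower bounds of Section 6 use only the continuity of $Z$ and $\theta$, so they apply in particular to every stable or robust design.

**Direct feedthrough.** Suppose that the estimate may be a continuous function $\theta(z,y)$ on $V\times\mathbb R^p$. Section 6 then applies to the map $(Z,h\circ\phi_t)$. Under (S), feedthrough therefore lowers the bound $u+\min(c,2)$ by at most $p$.

**What remains open.** We do not determine the least order when the centre has unbounded subexponential growth. Theorem 2 gives bounds where its hypotheses hold, but Proposition 10 uses the bound on $E^c$ in both time directions.

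## References

[ABBPW26] V. Andrieu, P. Bernard, L. Brivadis, L. Praly, C. Wolf, *Provable state estimation with recurrent models*, arXiv:2611.09217.

[AP06] V. Andrieu, L. Praly, *On the existence of a Kazantzis–Kravaris/Luenberger observer*, SIAM J. Control Optim. 45 (2006).

[BABS23] L. Brivadis, V. Andrieu, P. Bernard, U. Serres, *Further remarks on KKL observers*, Systems Control Lett. 172 (2023).

[Bor26] A. Borisevich, *A categorical approach to four problems in control theory*, arXiv:2611.37540.

[BP07] L. Barreira, Ya. Pesin, *Nonuniform Hyperbolicity*, Cambridge University Press, 2007.

[BW72] R. Bowen, P. Walters, *Expansive one-parameter flows*, J. Differential Equations 12 (1972).

[BZ19] C. Bonatti, J. Zhang, *Transitive partially hyperbolic diffeomorphisms with one-dimensional neutral center*, arXiv:1904.05295.

[DHM89] R. DeVore, R. Howard, C. Micchelli, *Optimal nonlinear approximation*, Manuscripta Math. 63 (1989).

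[Fer26] T. Fernando, *Complete characterization of minimum-order functional observers from Darouach to Luenberger*, arXiv:2609.37992.

[FH19] T. Fisher, B. Hasselblatt, *Hyperbolic Flows*, European Mathematical Society, 2019.

[GK01] J.-P. Gauthier, I. Kupka, *Deterministic Observation Theory and Applications*, Cambridge University Press, 2001.

[HHU07] F. Rodriguez Hertz, M. A. Rodriguez Hertz, R. Ures, *A survey of partially hyperbolic dynamics*, Fields Inst. Commun. 51 (2007).

[HPS77] M. Hirsch, C. Pugh, M. Shub, *Invariant Manifolds*, Lecture Notes in Math. 583, Springer, 1977.

[Jou04] P. Jouan, Problem 7.3, in V. Blondel, A. Megretski (eds.), *Unsolved Problems in Mathematical Systems and Control Theory*, Princeton University Press, 2004.

[KJ87] J. Kurzweil, J. Jarník, *Limit processes in ordinary differential equations*, Z. Angew. Math. Phys. 38 (1987).

[LM18] D. Liberzon, S. Mitra, *Entropy and minimal bit rates for state estimation and model detection*, IEEE Trans. Automat. Control 63 (2018).

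[Mår85] B. Mårtensson, *The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization*, Systems Control Lett. 6 (1985).

[OBPA15] R. Ortega, A. Bobtsov, A. Pyrkin, S. Aranovskiy, *A parameter estimation approach to state observation of nonlinear systems*, Systems Control Lett. 85 (2015).

[Sav06] A. Savkin, *Analysis and synthesis of networked control systems: topological entropy, observability, robustness and optimal control*, Automatica 42 (2006).

[SK14] A. Scheinker, M. Krstić, *Extremum seeking with bounded update rates*, Systems Control Lett. 63 (2014).
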